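# The Probability Ranking Principle Survives Slot Constraints up to a Factor of e

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Probability Ranking Principle (PRP) gives one ranking whose top-$k$ is an optimal shortlist for every $k$. Under slot constraints no such ranking need exist. We ask how much further a reviewer must read to do as well as the optimal shortlist of size $k$. We study the case where each candidate is eligible for a known set of slots and is qualified independently with a known probability. With $s$ slots, the MatchRank algorithm can need $\Omega(k\log s)$ reviews. We give a polynomial-time algorithm, called RateRank, that needs $(e+\delta)k+O_\delta(\min(k,s))$ reviews for all $k$ at once, up to an arbitrarily small additive error in value. The guarantee holds for the expected number of filled slots, where the constant $e$ is optimal, and for the probability of filling all slots. We also show that independence alone is not enough. If eligibility is uncertain, an overhead of order $\log s/\log\log s$ is unavoidable under a standard complexity assumption.

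## 1 Introduction

A ranking lets a decision maker start reviewing candidates without fixing the number of reviews in advance. In the classical setting this flexibility is free, since sorting by probability of relevance makes every prefix optimal [19].

Guo, Wang, Thymes and Joachims [12] introduced *ranking with slot constraints*, where relevant candidates count only if they can be matched to distinct slots, such as seats in college majors. They showed that the PRP can fail badly in this setting. Their greedy algorithm, MatchRank, fills a $1-1/e$ fraction of the optimal expected number of slots in every prefix. They also noted that the optimal shortlists need not be nested.

An admissions office, however, would usually read more applications rather than leave a third of its seats empty. The experiments in [12] accordingly measure the number of reviews. This suggests a different question: *how long a prefix is needed to match the best shortlist of size $k$?* The standard greedy analysis shows that about $k\ln s$ reviews come within one slot of it. For arbitrary relevance models, efficient algorithms face a logarithmic barrier inherited from set cover [10].

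We answer the question for the model closest to the original PRP, in which each candidate has one probability of being qualified and a known list of eligible slots. Here the overhead is bounded by an absolute constant, whatever the slots and probabilities are. For long shortlists, the optimal constant for the expected number of filled slots is exactly $e$. We also obtain a constant-factor approximation for the expected number of reviews until all slots are filled. Finally, we show that the logarithmic barrier almost fully returns for independent candidates whose eligibility is uncertain.

## 2 Related Work

We describe the closest earlier guarantees and the ideas that we borrow.

**Submodular ranking and covering** supply the best earlier bounds that we know for this problem. The greedy analysis [17] gives the overhead $\ln s$. For the expected number of reviews, the algorithm of Azar and Gamzu [1] gives an $O(\log s)$ approximation. Ghuge, Moondra and Singh [11] give a logarithmic approximation for matroids under correlation. Constant factors are known when all slots are interchangeable [2]. These results allow correlated candidates, whereas we use independence to remove the logarithm for arbitrary slots.

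**Incremental optimization** studies nested solutions. Bienkowski et al. [3] show that every monotone submodular function has an ordering within a factor $1.373$ of the optimal value at each size. We relax the size and keep the value. Chrobak, Kenyon, Noga and Young [6] studied this criterion for medians and related it to online bidding, where the optimal ratios are $4$ deterministically and $e$ in expectation. We use their lower bound, and their observation that randomized bidding can be averaged in a fractional problem. Our algorithm attains $e$ with a single integral ranking.

**Concave relaxations** of expected matroid rank are due to Dughmi, Roughgarden and Yan [7]. Their relaxation with independent rounding gives a constant overhead when the probabilities are bounded away from one, but this overhead diverges as they approach one. For the probability of filling all slots we use the Lorentzian polynomials of Brändén and Huh [5].

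**Rounding and sparsification** are closest to our main technical step. Lau and Zhou [14] round a fractional graph to a slightly larger integral graph that dominates it on every cut. Their spectral method does not apply to general matroids. Sparsifiers for matroids and codes [4, 13, 18] reweight the elements they keep, which we cannot do to candidates. We borrow bit-by-bit rounding from [15], and the idea of passing to a union-closed family from [4].

## 3 Problem Setting

There are $c$ candidates $[c]=\{1,\dots,c\}$ and $s<c$ slots. A random binary matrix $R$ records which candidates are relevant to which slots. As in [12], $\mathrm{MBM}(X\mid R)$ is the size of a maximum matching between the candidates in $X$ and the slots to which they are relevant. We distinguish two models.

- **Independent candidates:** The rows of $R$ are independent, and each has an arbitrary distribution.
- **Known eligibility:** Candidate $i$ has a known set $T_i$ of slots and is qualified independently with a known probability $p_i$. A qualified candidate is relevant to exactly the slots in $T_i$, and an unqualified one to none.

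The second model describes college admission when applicants list their majors and only their merit is uncertain. Even here MatchRank can be slow to finish.

**Example 1 (Logarithmic overhead of MatchRank).** Fix $t\ge1$ and $\gamma=3^{-t-1}$. A department has two slots. Each slot has two specialists, qualified with probability $1-\gamma$. There are also $t$ generalists, eligible for both slots and qualified with probability $2/3$.

With exact marginal gains, MatchRank first picks one specialist per slot. After $j<t$ generalists, put $a=\gamma(1-\gamma)3^{-j}$ and $b=\gamma^2(1+2j)3^{-j}$. Another generalist gains $\frac23(2a+b)$, while a second specialist gains at most $a+b$. Since $a>b$, all generalists come first.

Now take $n=2/\gamma^2$ departments. By diminishing returns, the first $(t+2)n$ positions contain no second specialist. They leave at least $3\gamma^2n=6$ slots empty in expectation, whereas the $k=4n$ specialists leave $2\gamma^2n=4$. Coming within one slot of the optimum therefore takes more than $(t+2)k/4=\Omega(k\log s)$ reviews.

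### 3.1 Ranking Objective

We evaluate a candidate set by the expected number of filled slots, or by the probability of filling them all:
$$M(X)=\mathbb E[\mathrm{MBM}(X\mid R)],\qquad \Pi(X)=\Pr[\mathrm{MBM}(X\mid R)=s].$$
For $V\in\{M,\Pi\}$ let $V_k^*=\max_{|Y|\le k}V(Y)$. Given a ranking, $X_\ell$ denotes its first $\min(\lfloor\ell\rfloor,c)$ candidates. We want $V(X_\ell)\ge V_k^*-\epsilon$ for every $k$, with $\ell$ as small as possible.

For a vector $x$ we write $x(A)=\sum_{i\in A}x_i$ and $|x|=x([c])$.

### 3.2 RateRank Algorithm

The algorithm relaxes $V$, rounds fractional shortlists without losing value, and arranges the results into one ranking.

**Relaxing $V$.** Let $\mathrm{rk}(S)$ be the number of slots that $S$ fills if all its members are qualified. This is a matroid rank function [8], with closure $\mathrm{cl}(S)=\{i:\mathrm{rk}(S+i)=\mathrm{rk}(S)\}$. Put
$$\eta=\frac{\epsilon}{6s},\qquad W=\ln\frac c\eta,\qquad w_i=\min\{W,\,-\ln(1-p_i)\},$$
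and number the candidates so that $w_1\ge\dots\ge w_c$. For $x\in[0,1]^c$, let $S_x$ contain each $i$ independently with probability $1-e^{-w_ix_i}$. Define
$$g(x)=\mathbb E\,\varphi(\mathrm{rk}(S_x)),$$
where $\varphi(t)=t/s$ if $V=M$, and $\varphi(t)=\mathbf 1\{t\ge s\}$ if $V=\Pi$. Write $\tilde V$ for $M/s$ or $\Pi$, respectively. The cap $W$ lowers each $p_i$ by at most $\eta/c$, so
$$\tilde V(X)-\eta\le g(\mathbf 1_X)\le\tilde V(X).\tag{1}$$
The function $g$ is log-concave. This yields a routine $\mathrm{Opt}(k)$ that nearly maximizes it over $Q_k=\{x\in[0,1]^c:|x|\le k\}$ (Lemma 2).

**Rounding a shortlist.** Independent rounding does not preserve $g$. A candidate with $x_i=1/2$ and large $w_i$ is almost always in $S_x$, but would be dropped half of the time. We therefore round one bit at a time and repair the places where the coins were unlucky.

Let $J=\lceil\log_2c\rceil$, and let $\omega_{ij}$ for $i\in[c]$ and $j\in[J]$ be fair coins. Given $\rho\in(0,\frac12]$, set
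$$\gamma_j=\frac{\rho}{j(j+1)},\qquad \lambda_j=\prod_{l=1}^j(1-\gamma_l),\qquad I=\{i:x_i\ge1-\rho\}.$$
For an iterate $y^j$, let $\bar y^j$ equal $1$ on $I$ and $\lambda_jy^j$ elsewhere.

> **Algorithm 1: $\mathrm{Round}(x,\rho)$**
>
> Let $y^J$ be $\min\{1,x/(1-\rho)\}$, rounded up to multiples of $2^{-J}$. For $j=J,\dots,1$:
>
> 1. Let $Z$ be the coordinates where $y^j$ is an odd multiple of $2^{-j}$. Let $H=\{i\in Z:\omega_{ij}=1\}$ and $B=\emptyset$. Call $D\subseteq Z$ *biased* if $|D\setminus H|-|D\cap H|>\gamma_j|D|$.
> 2. Obtain $y^{j-1}$ from $y^j$ by adding $2^{-j}$ on $H\cup B$ and subtracting $2^{-j}$ on the rest of $Z$.
> 3. Repeat $n_0$ times: draw $\theta$ uniformly from $[0,1]$, and draw $S=S_{(1-\theta)\bar y^j+\theta\bar y^{j-1}}$. If $D=(Z\cap[t])\setminus(\mathrm{cl}(S)\cup B)$ is biased for some $t$, add one such $D$ to $B$ and return to step 2.
>
> Output $\{i:y_i^0=1\}$.

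The sample size $n_0$ is a polynomial specified in the proof of Lemma 4.

**Constructing the ranking.** For long shortlists we average fractional optima over a window of budgets. We then round all the averages with the same coins, so that the resulting sets are almost nested.

> **Algorithm 2: RateRank**
>
> 1. For $k=1,2,4,\dots,2^{\lceil\log_2s\rceil}$, append $\mathrm{Round}(\mathrm{Opt}(k),\frac12)$, computed with $\min\{\mathrm{rk},k\}$ in place of $\mathrm{rk}$.
> 2. Let $m=\lceil10/\delta\rceil$, $k_a=se^{a/m}$ and $u^a=\mathrm{Opt}(k_a)$. For $a=0,1,\dots$ up to the first $k_a\ge c$, append
> $$Y^a=\mathrm{Round}\Big(x^a,\tfrac12(s/k_a)^{1/4}\Big),\qquad x^a=\min\Big\{1,\frac1m\sum_{b=0}^{a+m-1}u^b\Big\},$$
> using the same coins $\omega$ for every $a$.
> 3. Append the remaining candidates.

Candidates that are already ranked are skipped. The roundings are repeated a logarithmic number of times and the best attempts are kept, as specified in the proof.

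### 3.3 Theoretical Analysis

We first state the main result. Running times count arithmetic operations on reals. "With high probability" means with probability $1-\zeta$, at a cost polynomial in $\log(1/\zeta)$.

**Theorem 1.** *Assume known eligibility, and let $V\in\{M,\Pi\}$ and $\epsilon,\delta\in(0,1)$. RateRank runs in time polynomial in $c$, $1/\epsilon$ and $1/\delta$. With high probability its ranking satisfies, for all $k\in[c]$ simultaneously,*
$$V(X_\ell)\ge V_k^*-\epsilon\qquad\text{for}\qquad \ell=(e+\delta)k+K_\delta\min(k,s),$$
*where $K_\delta$ depends only on $\delta$.*

The prefix length does not depend on $\epsilon$ or on the probabilities, and it is $O(k)$ for fixed $\delta$.

The proof is in the supplementary material. It rests on two facts. First, $g$ cannot decrease if the total rate outside every closed set does not decrease. Second, the repaired sets $B$ belong to a family whose VC dimension is at most the rank, so they are small.

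Let $k_{\min}(\sigma)$ be the number of reviews until the ranking $\sigma$ has filled all slots, or $c$ if it never does. This is the evaluation metric of [12].

**Corollary 1.** *For $V=\Pi$ and $\epsilon=1/c$, the ranking $\sigma$ of Theorem 1 satisfies, for every ranking $\sigma'$,*
$$\mathbb E\,k_{\min}(\sigma)\le(e+\delta)\,\mathbb E\,k_{\min}(\sigma')+K_\delta s+1.$$
*Since $k_{\min}\ge s$, this is a constant-factor approximation.*

*Proof.* Theorem 1 gives
$$\Pr[k_{\min}(\sigma)\le(e+\delta)k+K_\delta s]\ge\Pr[k_{\min}(\sigma')\le k]-\epsilon$$
for $k<c$, and this is trivial for $k=c$. Hence there is a coupling under which $k_{\min}(\sigma)\le(e+\delta)k_{\min}(\sigma')+K_\delta s$ except with probability $\epsilon$. The exceptional event contributes at most $\epsilon c=1$. ∎

## 4 Lower Bounds

We now examine the constant and the hypothesis of Theorem 1. Both proofs are in the supplementary material.

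### 4.1 The Constant e

The factor $e$ is necessary even with unlimited computation.

**Theorem 2.** *For every $0<\beta<e$ there is an $s$ with the following property. For every $K\ge0$, some known-eligibility instance with $s$ slots has no ranking that satisfies $M(X_{\beta k+K})\ge M_k^*-1$ for all $k$.*

This factor is the price of using one ranking for all budgets. For a single known $k\ge s$, Lemmas 2 and 4 with $\rho=\frac12(s/k)^{1/4}$ give a shortlist of size $k+O(k^{3/4}s^{1/4})$.

### 4.2 Uncertain Eligibility

Say that a randomized polynomial-time algorithm has *overhead* $L(s)$ if, given $k$, it returns with probability at least $2/3$ a set $X$ with $|X|\le L(s)k$ and $M(X)\ge M_k^*-1$.

**Theorem 3.** *Consider independent candidates whose row distributions are listed explicitly. Constant overhead implies $\mathrm{NP}\subseteq\mathrm{BPP}$. Overhead $o(\log s/\log\log s)$ implies $\mathrm{NP}\subseteq\mathrm{BPTIME}(N^{O(\log\log N)})$.*

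In this model, then, the greedy overhead $\ln s$ is optimal up to a $\log\log s$ factor.

## 5 Extensions and Future Work

The proof of Theorem 1 uses only a rank oracle, so it holds for every matroid of rank $s$. For example, it orders the links of a network with independent failures so that the first $O(k)$ links are, up to $\epsilon$, as likely to connect the network as the best $k$ links.

Between our two models lies the case where a candidate has an independent qualification for each group of slots, as in the synthetic experiments of [12]. We do not know whether it admits constant overhead. We have also not optimized $K_\delta$, which is large in our proof, and we have not evaluated RateRank empirically.

## 6 Conclusion

We measured the cost of slot constraints in additional reviews. With known eligibility, one efficiently computable ranking matches every optimal shortlist with constant overhead. For the expected number of filled slots, the optimal asymptotic constant is $e$. With uncertain eligibility the overhead of efficient algorithms is nearly logarithmic, even when the candidates are independent.

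## A Supplementary Material

### A.1 Proof of Theorem 1

Lemmas 1–4 hold for any matroid of rank at most $s$, including the truncations used in Algorithm 2. Constants in $O(\cdot)$ are absolute. We begin with the shape of $g$. Put $\Delta(S)=\varphi(\mathrm{rk}(S)+1)-\varphi(\mathrm{rk}(S))\in[0,1]$.

**Lemma 1.** *The function $g$ is nondecreasing and log-concave, and*
$$\partial_ig(x)=w_i\,\mathbb E\big[\Delta(S_x)\,\mathbf 1\{i\notin\mathrm{cl}(S_x)\}\big].\tag{2}$$

*Proof.* Use the variables $z_i=w_ix_i$. For every set function $f$,
$$\frac{\partial}{\partial z_i}\mathbb Ef(S)=e^{-z_i}\,\mathbb E[f(S+i)-f(S-i)]=\mathbb E[f(S+i)-f(S)].$$
This proves (2) and monotonicity.

For $\varphi(t)=t/s$ we recall the argument of [7]. Differentiating again, the $(i,j)$ entry of the Hessian is
$$-\tfrac1s\Pr\big[i,j\notin\mathrm{cl}(S)\text{ and }\mathrm{cl}(S+i)=\mathrm{cl}(S+j)\big].$$
For fixed $S$, the indicator matrix of this event consists of disjoint all-ones diagonal blocks, so it is positive semidefinite. Hence $g$ is concave, and therefore log-concave.

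For $\varphi(t)=\mathbf 1\{t\ge s\}$ we may assume $\mathrm{rk}([c])=s$, since otherwise $g=0$. A set $\mathcal J$ of nonnegative integer vectors of equal sum is *M-convex* if, whenever $\alpha,\alpha'\in\mathcal J$ and $\alpha_i>\alpha'_i$, there is a $j$ with $\alpha_j<\alpha'_j$ and $\alpha-e_i+e_j\in\mathcal J$. For such a set, the polynomial $\sum_{\alpha\in\mathcal J}y^\alpha/\alpha!$ is log-concave on the nonnegative orthant [5, Theorems 2.30 and 3.10].

Add a loop $0$ to the matroid. For $d\ge s$, let $\mathcal J_d$ consist of the vectors of sum $d$ whose support has rank $s$. We check that $\mathcal J_d$ is M-convex. If the support of $\alpha-e_i$ has rank $s$, any $j$ with $\alpha_j<\alpha'_j$ works. Otherwise it has rank $s-1$, and $\alpha_i=1$, $\alpha'_i=0$. Choose $j$ in the support of $\alpha'$ outside the closure of the support of $\alpha-e_i$. Then $j\ne i$, so $\alpha_j=0<\alpha'_j$, and $\alpha-e_i+e_j\in\mathcal J_d$.

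Now substitute $y_i=z_i/d$ and $y_0=1-|z|/d$, which is affine in $z$. For large $d$, the quantity $d!\sum_{\alpha\in\mathcal J_d}y^\alpha/\alpha!$ is the probability that $d$ independent draws from $y$ have rank $s$. It is log-concave in $z$, and it converges to $g$ by the Poisson limit of the multinomial distribution. Log-concavity passes to the limit. ∎

By (2), both $g$ and its gradient can be estimated to any inverse-polynomial additive accuracy by sampling. This suffices for optimization.

**Lemma 2.** *For real $k>0$, a polynomial-time routine $\mathrm{Opt}(k)$ returns $x\in Q_k$ such that, with high probability, $g(x)\ge\max_{Q_k}g-4\eta$.*

*Proof.* Estimate all values of $g$ to within $\eta/2$. For each $\tau\in\{2\eta,3\eta,\dots\}\cap[0,1]$, start from $x=0$ and run the following loop for at most $1+4c^2W^2/\eta^2$ iterations.

1. If the estimate of $g(x)$ is at least $\tau$, stop with success.
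2. Walk from $x$ to $\mathbf 1$ in $\lceil2cW/\eta\rceil$ equal steps. Let $\bar x$ be the first point whose estimate is at least $\tau$, and abort if there is none.
3. Estimate $\nabla g(\bar x)$ by $d\in[0,W]^c$, to within $\eta/(10c)$ per coordinate. Replace $x$ by the Euclidean projection of $x+\eta d/(2cW^2)$ onto $Q_k$.

Let $x^*$ maximize $g$ over $Q_k$, and suppose $\tau\le g(x^*)-2\eta$. Then $\bar x$ exists. Each step of the walk changes $g$ by at most $\eta/2$, so $\eta\le g(\bar x)\le\tau+\eta\le g(x^*)-\eta$. By $\bar x\ge x$, monotonicity and log-concavity,
$$\langle\nabla g(\bar x),x^*-x\rangle\ge\langle\nabla g(\bar x),x^*-\bar x\rangle\ge g(\bar x)\ln\frac{g(x^*)}{g(\bar x)}\ge\eta\ln2.$$
Thus $\langle d,x^*-x\rangle\ge\eta/2$, and the update lowers $\|x-x^*\|_2^2$ by at least $\eta^2/(4cW^2)$. This squared distance starts at most $c$, so the run succeeds.

Return the point found for the largest successful $\tau$, or $0$ if there is none. If $g(x^*)\ge4\eta$, some $\tau>g(x^*)-3\eta$ succeeds, which gives the claim. Otherwise the claim is trivial. ∎

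We next bound the number of sets that the repairs can produce. Let $\mathcal A$ be the family of all unions, including the empty one, of sets $[t]\setminus\mathrm{cl}(S)$ with $t\in[c]$ and $S\subseteq[c]$.

**Lemma 3.** *If the matroid has rank at most $r$, then for every $Z\subseteq[c]$ and $\xi\in(0,1]$,*
$$|\{A\cap Z:A\in\mathcal A\}|\le\xi^{-r}e^{\xi|Z|}.$$

*Proof.* Any set $C$ of $r+1$ elements contains an $i$ that lies in the closure of $C\cap[i-1]$. If $i\in[t]\setminus\mathrm{cl}(S)$, then some element of $C\cap[i-1]$ also lies in $[t]\setminus\mathrm{cl}(S)$. So no member of $\mathcal A$ meets $C$ in exactly $\{i\}$, and $\mathcal A$ has VC dimension at most $r$. By the Sauer–Shelah lemma, the count is at most $\sum_{l\le r}\binom{|Z|}l\le\xi^{-r}(1+\xi)^{|Z|}$. ∎

Define the *plain rounding* $X^\circ(x)$ by rounding $x$ up to multiples of $2^{-J}$ and then running Algorithm 1's loop with the same coins and no repairs. It contains each $i$ independently with probability in $[x_i,x_i+1/c]$. At each level, a coordinate's coin selects either the floor or the ceiling map to the coarser grid. Both maps are monotone, so
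$$x\le x'\quad\Longrightarrow\quad X^\circ(x)\subseteq X^\circ(x').\tag{3}$$

**Lemma 4.** *Let the matroid have rank at most $r$, where $r\ge1$. Then $X=\mathrm{Round}(x,\rho)$ is computed in polynomial time, $g(\mathbf 1_X)\ge g(x)-\eta$ with high probability, and*
$$\mathbb E\,|X\setminus X^\circ(x)|=O(\rho|x|+r\rho^{-3}).$$

*Proof.* *Value.* Since $\lambda_J\ge1-\rho$, we have $\bar y^J\ge x$. Also $\bar y^0=\mathbf 1_X$. It therefore suffices to show that each level loses at most $\eta/J$.

Suppose that a sample $S$ triggers no repair at level $j$. Fix $t$, and put $A=[t]\setminus\mathrm{cl}(S)$ and $D=(A\cap Z)\setminus B$. The set $D$ is not biased, $Z$ is disjoint from $I$, and $y^j\ge2^{-j}$ on $Z$. Hence
$$y^{j-1}(A\setminus I)\ge y^j(A\setminus I)-\gamma_j2^{-j}|D|\ge(1-\gamma_j)\,y^j(A\setminus I).$$
Multiplying by $\lambda_{j-1}$ shows that $v=\bar y^{j-1}-\bar y^j$ satisfies $v(A)\ge0$. With $w_{c+1}=0$, it follows that
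$$\sum_{i\notin\mathrm{cl}(S)}w_iv_i=\sum_{t=1}^c(w_t-w_{t+1})\,v([t]\setminus\mathrm{cl}(S))\ge0.$$
For any other sample this sum is at least $-cW$. Let $\pi$ be the probability that a fresh sample triggers a repair. Integrating (2) along the segment from $\bar y^j$ to $\bar y^{j-1}$ gives
$$g(\bar y^{j-1})-g(\bar y^j)=\mathbb E_{\theta,S}\Big[\Delta(S)\sum_{i\notin\mathrm{cl}(S)}w_iv_i\Big]\ge-cW\pi.$$

Each repair enlarges $B$, so step 3 is entered at most $(c+1)J$ times in total. Take $n_0=\lceil(cWJ/\eta)\ln((c+1)J/\zeta)\rceil$. With probability at least $1-\zeta$, every level then ends with $\pi\le\eta/(cWJ)$, as required.

*Size.* Condition on everything before level $j$. This fixes $Z$, while the coins of level $j$ remain independent and fair. The final $B$ has the form $A\cap Z$ with $A\in\mathcal A$. It is also a disjoint union of biased sets, so it is empty or biased.

By Hoeffding's inequality, a fixed set $D$ is biased with probability at most $e^{-\gamma_j^2|D|/2}$. Summing over the possible values of $B$, and using Lemma 3 with $\xi=\gamma_j^3$, we get
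$$\mathbb E\,e^{\gamma_j^2|B|/2}\le\gamma_j^{-3r}e^{\gamma_j^3|Z|}.$$
Jensen's inequality now gives $\mathbb E|B|\le2\gamma_j|Z|+6r\gamma_j^{-3}$.

Without repairs a level preserves the expected total mass, and the repairs add at most $2^{1-j}|B|$. Since $2^{-j}|Z|\le|y^j|$,
$$\mathbb E|y^{j-1}|\le(1+4\gamma_j)\,\mathbb E|y^j|+12r\,2^{-j}\gamma_j^{-3}.$$
We have $\sum_j\gamma_j\le\rho$ and $\sum_j2^{-j}\gamma_j^{-3}=O(\rho^{-3})$. Therefore
$$\mathbb E|X|\le e^{4\rho}\Big(\frac{|x|}{1-\rho}+1+O(r\rho^{-3})\Big)=|x|+O(\rho|x|+r\rho^{-3}).$$
Finally, $X\supseteq X^\circ(x)$, because Algorithm 1 starts from a vector that is at least as large and only replaces floors by ceilings. Subtracting $\mathbb E|X^\circ(x)|\ge|x|$ proves the bound. ∎

We can now assemble the ranking.

*Proof of Theorem 1.* There are polynomially many calls to Lemmas 2 and 4, so with high probability all their value guarantees hold.

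*Short budgets.* Truncating the rank at $k$ leaves the value of sets of size at most $k$ unchanged, and it increases no value. By (1) and Lemmas 2 and 4, the set produced for budget $k$ in step 1 has $\tilde V\ge\tilde V_k^*-6\eta$, and hence $V\ge V_k^*-\epsilon$.

Its expected size is $O(k)$, by Lemma 4 with $r=k$. We keep the smallest of logarithmically many attempts, which has size $O(k)$ with high probability by Markov's inequality. Summing over powers of two proves the theorem for $k\le s$. It also shows that step 1 uses $O(s)$ positions.

*Long budgets.* The vectors $x^a$ are nondecreasing in $a$, and
$$|x^a|\le\frac1m\sum_{b<a+m}k_b\le\frac{ek_a}{m(e^{1/m}-1)}\le ek_a.$$
Moreover, $x^a$ dominates the average of $u^a,\dots,u^{a+m-1}$. Monotonicity and log-concavity give
$$g(x^a)\ge\min_{a\le b<a+m}g(u^b)\ge\max_{Q_{k_a}}g-4\eta.$$
As before, $V(Y^a)\ge V_k^*-\epsilon$ for all $k\le k_a$.

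To bound the prefix lengths, define
$$\Xi_a=|Y^a\setminus X^\circ(x^a)|+\big(|X^\circ(x^a)|-|x^a|\big)_+,\qquad \Xi=\sum_a\frac{\Xi_a}{k_a^{7/8}s^{1/8}}.$$
By Lemma 4, the first term of $\Xi_a$ has expectation $O(k_a^{3/4}s^{1/4})$. The second has expectation $O(\sqrt{k_a})$, since $|X^\circ(x^a)|$ has mean and variance at most $|x^a|+1$. So $\mathbb E\,\Xi=O(\sum_ae^{-a/(8m)})=O(m)$.

We repeat the roundings of step 2 as a whole and keep the attempt with the smallest $\Xi$. Then $\Xi=O(m)$ with high probability. The plain roundings are nested by (3), so
$$|Y^0\cup\dots\cup Y^a|\le|x^a|+\sum_{b\le a}\Xi_b\le ek_a+O(m)\,k_a^{7/8}s^{1/8}.$$

Given $k>s$, take the first $a$ with $k_a\ge k$. Then $ek_a\le e^{1+1/m}k\le(e+\delta/2)k$. Thus $Y^a$ lies in a prefix of length at most
$$O(s)+(e+\delta/2)k+O(m)\,k^{7/8}s^{1/8}\le(e+\delta)k+K_\delta s,$$
where the last step is the weighted AM–GM inequality. ∎

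### A.2 Proof of Theorem 2

In online bidding on $[m]$, a player submits bids from $[m]$ until one reaches an unknown threshold $j$, and pays their sum. We use the following result [6, Theorem 4(b)]. For every $\beta'<e$ there is an $m$ such that no randomized strategy has expected payment at most $\beta'j$ for all $j\in[m]$.

*Proof.* Fix $\beta<\beta'<e$ and such an $m$. Choose $0<\gamma\le1/100$ with $\beta/(1-14\gamma)<\beta'$, and then $n$ with $m\sqrt n+2\le\gamma^{m+1}n$. The slots are the pairs $(l,h)\in[m]\times[n]$, where $l$ is the *level* and $h$ the *column*. For a large integer $N$, the candidates are as follows.

- Each slot $(l,h)$ has one specialist, qualified with probability $1-\gamma^l$.
- Each level $l$ has $G_l=\lceil\gamma^ln(1/e+2\gamma)\rceil$ generalists. They are always qualified and are eligible for the whole level.
- For each $j\in[m]$, column $h$ has $jN$ candidates of *type* $j$. They are eligible for $(1,h),\dots,(j,h)$ and are qualified with probability $1-e^{-1/(jN)}$.

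*Good shortlists.* Let $Y_j$ contain all specialists, all generalists and all candidates of type $j$. Then $|Y_j|\le jNn+2mn$. Match the qualified specialists first and the candidates of type $j$ next.

A slot $(l,h)$ with $l\le j$ then remains empty only if its specialist fails and, in addition, either another specialist of column $h$ fails or all its candidates of type $j$ fail. This has probability at most $\gamma^l(2\gamma+1/e)$, independently across columns. The number of such slots in level $l$ has mean at most $G_l$ and variance at most $n$. So the generalists leave at most $\sqrt n$ of them empty in expectation. Adding the levels above $j$,
$$s-M(Y_j)\le m\sqrt n+2\gamma^{j+1}n.$$

*A necessary condition.* Suppose $X$ contains a fraction $z_i$ of the candidates of type $i$. Consider the slots of level $j$ for which $X$ has no relevant candidate other than generalists. By Jensen's inequality over the columns, their expected number is at least $\gamma^jn\exp(-\sum_{i\ge j}z_i)$. At most $G_j$ of them can be filled. Hence $M(X)\ge M(Y_j)-1$ implies
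$$\exp\Big(-\sum_{i\ge j}z_i\Big)\le\frac1e+5\gamma,\qquad\text{and so}\qquad\sum_{i\ge j}z_i\ge1-14\gamma.$$

*Reduction to bidding.* Suppose that a ranking satisfies the inequality in the theorem for all $k$. Let $z_i(j)$ be the fraction of type $i$ in $X_{\beta|Y_j|+K}$, divided by $1-14\gamma$. Then $z_i(j)$ is nondecreasing in $j$, and for large $N$,
$$\sum_{i\ge j}z_i(j)\ge1,\qquad\sum_i i\,z_i(j)\le\beta'j.$$

Lay out consecutive intervals of lengths $z_1(1),\dots,z_m(m)$ starting at $0$. Let $T(u)$ be the index of the interval containing $u$, and put $E_j=\sum_{i<j}z_i(i)$.

For $i\ge j$ we have $z_i(j)\le z_i(i)$. So the intervals extend at least to $E_j+1$. Since they list the smallest indices first, $\int_{E_j}^{E_j+1}T\le\sum_{i\ge j}i\,z_i(j)$. For $i<j$ we have $z_i(j)\ge z_i(i)$, so $\int_0^{E_j}T\le\sum_{i<j}i\,z_i(j)$.

Now bid $T(\xi),T(\xi+1),\dots$ with $\xi$ uniform in $(0,1]$. Against threshold $j$, the expected payment is at most $\int_0^{E_j+1}T\le\beta'j$. This contradicts the choice of $m$. ∎

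### A.3 Proof of Theorem 3

We use the following standard form of Label Cover hardness [9, 10]. For every integer $L\ge2$, a 3SAT formula of size $N$ can be converted in time $N^{O(\log L)}$ into

- a simple $d$-regular bipartite graph on $n$ vertices $U_1\sqcup U_2$;
- label sets $\Sigma_1$ and $\Sigma_2$, with $B=|\Sigma_2|\le n$ and $d,B,|\Sigma_1|\le L^{O(1)}$;
- a map $\pi_{uv}:\Sigma_1\to\Sigma_2$ for each edge $uv$.

Labels $a$ and $b$ satisfy the edge $uv$ if $\pi_{uv}(a)=b$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise no labeling satisfies more than a $(96L)^{-2}$ fraction of the edges. Regularity follows from the usual biregular form by duplicating vertices.

As in [16], two labels that satisfy an edge will cover complementary events. The new step is to generate these events with independent candidates and only $O(n)$ slots.

*Proof.* **Construction.** Partition $U_2$ into $\lceil n/(2B)\rceil$ groups of size at most $B$, and let $\Gamma_v$ be the group of $v$. Every vertex is a slot. For each group $\Gamma$ and each $b\in\Sigma_2$ there are two *literal* slots $(\Gamma,b,+)$ and $(\Gamma,b,-)$. This gives $s_0\le4n$ slots. Put
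$$q=\frac1{2Bd},\qquad\mu=\tfrac14(8Bd^2)^{-96L},\qquad\gamma=\frac{\mu}{4n^4}.$$

We identify a row with its set of relevant slots. There are $s_0+2$ *core* candidates.

- Each vertex has a specialist, whose row is that vertex with probability $1-\gamma$ and is empty otherwise.
- One wildcard is relevant to all vertices.
- One selector picks a uniformly random edge and is relevant to all vertices except its endpoints.
- Each pair $(\Gamma,b)$ has a coin, which is relevant to a uniformly random one of its two literal slots. We call the other slot *open*.
- Each pair $(\Gamma,b)$ has a connector, which is relevant to both literal slots and to all vertices of $\Gamma$.

There are also *label* candidates.

- For $v\in U_2$ and $b\in\Sigma_2$, candidate $(v,b)$ has row $\{v\}$ with probability $1-q$, and row $\{(\Gamma_v,b,+)\}$ otherwise.
- For $u\in U_1$ and $a\in\Sigma_1$, candidate $(u,a)$ has row $\{u\}$ with probability $1-q$. Otherwise it picks a uniformly random neighbor $v$. Its row then consists of $(\Gamma_v,\pi_{uv}(a),-)$ and all neighbors of $u$ other than $v$.

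Let $k_0=s_0+2+n\le6n$.

**Satisfiable case.** Take the core and the $n$ candidates of a satisfying labeling. We claim that all slots are filled whenever at most two specialists fail.

The coins and connectors fill the literal slots. The wildcard and the selector then fill the missing vertices, unless these are exactly the endpoints $u,v$ of the selected edge. In that case, consider the two label candidates at $u$ and $v$. If either is relevant to $u$ or $v$, it completes the matching together with the wildcard. Otherwise they are relevant to $(\Gamma_v,b,-)$ and $(\Gamma_v,b,+)$ respectively, for the same $b$. One of them takes the open slot, the connector moves to $v$, and the wildcard takes $u$.

The expected number of empty slots is therefore at most $n(n\gamma)^3=\gamma^2\mu/4$.

**Unsatisfiable case.** Let $X$ contain at most $2Lk_0\le12Ln$ label candidates. We may assume that it contains the whole core. Call an edge $uv$ *good* if

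1. $X$ has at most $96L$ label candidates at $u$ and $v$ together;
2. $X$ has at most $96LBd$ label candidates at the vertices of $\Gamma_v$ and their neighbors;
3. no labels that $X$ has at $u$ and $v$ satisfy the edge.

For a random edge, the counts in conditions 1 and 2 have means at most $24L$ and $24LBd$. So each condition fails on at most a quarter of the edges. Now give each vertex a random one of its labels in $X$, if it has any. This satisfies an edge that obeys condition 1 but not condition 3 with probability at least $(48L)^{-2}$. By soundness, such edges form at most a quarter of all edges. Hence at least a quarter of the edges are good.

Suppose that the selector picks a good edge $uv$. Consider the following independent events.

- The specialists of $u$ and $v$ both fail. This has probability $\gamma^2$.
- The coins choose $(\Gamma_v,b,+)$ for every $(v,b)\in X$, and $(\Gamma_v,\pi_{uv}(a),-)$ for every $(u,a)\in X$. These demands are consistent by condition 3, and they hold with probability at least $2^{-96L}$.
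- Every label candidate of $X$ at $v$ draws its literal row, and every one at $u$ draws the row for the neighbor $v$. This has probability at least $(q/d)^{96L}$.
- All other candidates counted in condition 2 draw their own vertex. This has probability at least $(1-q)^{96LBd}\ge2^{-96L}$.

When all four events occur, consider $u$, $v$ and the $B$ open slots of $\Gamma_v$. The only candidates of $X$ relevant to these $B+2$ slots are the wildcard and $B$ connectors. So one slot stays empty. Multiplying the probabilities, the expected number of empty slots is at least $\gamma^2\mu$.

**Amplification.** Take $T=\lceil8/(\gamma^2\mu)\rceil$ disjoint independent copies, and let $k=Tk_0$. In the satisfiable case, $s-M_k^*\le T\gamma^2\mu/4$. In the unsatisfiable case, any set $X$ of size at most $Lk$ has at most $2Lk_0$ members in at least half of the copies. Thus
$$s-M(X)\ge T\gamma^2\mu/2\ge T\gamma^2\mu/4+2.$$
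An algorithm with overhead at most $L$ therefore decides satisfiability: we check the size of its output and estimate its value to within $1/4$ by sampling.

The instance has size $N^{O(\log L)}L^{O(L)}$. For constant $L$ this is polynomial, which proves the first claim. For $L=\lceil\log N\rceil$ it is $N^{O(\log\log N)}$, and $\log s=O(L\log L)$. An overhead of $o(\log s/\log\log s)$ is then at most $L$ for large $N$, which proves the second claim. ∎
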